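\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of Banach space valued fractional neural network
approximation with the algebraic sigmoid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Anastassiou's fractional Jackson
type inequalities for the Banach space valued neural network operators
generated by $x/\sqrt[2m]{1+x^{2m}}$. One inequality between two finite
telescoping sums replaces the usual study of the density function: its bell
shape, the partition of unity, the tail integral and the lower bound for the
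normalizing sum. The density is neither differentiated nor integrated, and
the constants come out smaller than the original ones. We also recover the
ordinary approximation theorems, on a compact interval and on the real line.
\end{abstract}

\section{Introduction}

Rates of convergence for neural network operators, in terms of the modulus of
continuity, were obtained by Anastassiou in \cite{A97}. Chen and Cao
\cite{CC} treated operators built from the logistic function. Costarelli and
Spigler \cite{CS} covered a class of sigmoids by a method of moments, and
Coroianu, Costarelli and Kadak \cite{CCK} related the rate to the behaviour
of the sigmoid at infinity. Estimates through left and right Caputo
derivatives are due to Anastassiou \cite{A12}, \cite{A14}; for functions with
values in a Banach space see his monograph \cite{A23}.

Our subject is the main theorem of \cite{A22}, Theorem 30 there, which gives
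fractional estimates of every order for the algebraic sigmoid. Its proof, like
the one in \cite{A14}, rests on four facts about the density function. The
density is bell shaped, by the sign of its derivative. Its translates sum to
one. Its tails are small, by the mean value theorem and comparison with an
integral. The normalizing sum is bounded below, by the bell shape. The error
is then transferred to an unnormalized operator, and four remainder sums are
estimated one by one.

We use none of these four facts to prove that theorem. What matters is only
the \emph{share} of the total weight carried by the nodes far from $x$. On
either side of $x$ this share is a quotient of two telescoping sums that end
in the same term, and deleting that term can only increase the quotient. This
is the one-line estimate (\ref{7}). It yields Theorem \ref{t3}, and the
fractional theorem is Theorem \ref{t3} applied to a Taylor remainder. The
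whole proof consists of (\ref{2}), (\ref{3}), Theorem \ref{t3},
Lemma \ref{l8} and Theorem \ref{t11}. The statement of \cite{A22}, with its
own constants, is Corollary \ref{c12}.

This route removes the factor $2\sqrt[2m]{1+4^{m}}$ from the leading terms. It
also avoids the tail estimate of \cite{A22}, which is incorrect as printed
(Remark \ref{r5}). Theorems \ref{t6}, \ref{t7} and \ref{t9} show that the
ordinary approximation theorems deduced from that estimate are nevertheless
true; they are not needed for the fractional one.

Several ingredients are borrowed. Separating near from far nodes is classical,
and combining this with Caputo remainders is the idea of \cite{A12},
\cite{A22}. Telescoping gives the partition of unity in \cite{A22}. Acu and
Ra\c{s}a \cite{AR} use it to evaluate the normalizing sum of related
operators, which they then bound below by the bell shape. Lemma \ref{l8}, and
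the way the fractional Taylor formula follows from it, are standard \cite{D};
we include the proofs. Our contribution is the relative estimate (\ref{7}) and
the reduction of the theorem to it.

The numerator of each operator below is a network with one hidden layer,
\begin{equation*}
\sum_{k}c_{k}\,\Phi (nx-k),
\end{equation*}
whose coefficients $c_{k}=f(k/n)$ are samples of the function being
approximated.

\section{Basics}

Fix $m\in \mathbb{N}$ and put
\begin{equation}
\varphi (y)=\frac{y}{\sqrt[2m]{1+y^{2m}}},\qquad
\Phi (y)=\frac{\varphi (y+1)-\varphi (y-1)}{4},\qquad y\in \mathbb{R}.
\label{1}
\end{equation}
The function $\varphi$ is odd, and $\varphi (y)=(1+y^{-2m})^{-1/(2m)}$ for
$y>0$. Hence $\varphi$ increases strictly from $-1$ to $1$, and $\Phi$ is even
and positive. Bernoulli's inequality gives $1-\varphi (y)\leq 1/(2my^{2m})$
for $y>0$.

We write $\Phi$ as a difference:
\begin{equation}
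\Phi (u)=G(u)-G(u+1),\qquad G(u):=\frac{2-\varphi (u-1)-\varphi (u)}{4}.
\label{2}
\end{equation}
The function $G$ is positive and decreases strictly to $0$. Moreover
\begin{equation}
G(1)>\frac{1}{4},\qquad
4G(T)\leq 2\bigl(1-\varphi (T-1)\bigr)\leq \frac{1}{m(T-1)^{2m}}\quad (T>1).
\label{3}
\end{equation}

From now on $(X,\Vert \cdot \Vert )$ is a Banach space.

\begin{definition}[\cite{A22}]
\label{d1}
Let $n\in \mathbb{N}$ satisfy $\lceil na\rceil \leq \lfloor nb\rfloor$. For a
function $f$ on $[a,b]$ with values in $X$ or in $\mathbb{R}$, set
\begin{equation}
A_{n}(f,x)=
\frac{\sum_{k=\lceil na\rceil }^{\lfloor nb\rfloor }f(k/n)\,\Phi (nx-k)}
{\sum_{k=\lceil na\rceil }^{\lfloor nb\rfloor }\Phi (nx-k)},
\qquad x\in [a,b].  \label{4}
\end{equation}
\end{definition}

Thus $A_{n}(f,x)$ is a convex combination of the values $f(k/n)$. The
condition on $n$ is understood whenever $A_{n}$ appears.

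\begin{notation}
\label{n2}
Throughout, $0<\beta <1$, $n\geq 2$, and
\begin{equation}
\delta =\frac{1}{n^{\beta }},\qquad
\varepsilon =\frac{1}{m(n^{1-\beta }-1)^{2m}}.  \label{5}
\end{equation}
Both tend to $0$ as $n\rightarrow \infty$, and $4G(n\delta )\leq \varepsilon$
by (\ref{3}). For a function $g$ on an interval $J$ we write
\begin{equation*}
\Vert g\Vert _{\infty ,J}=\sup_{t\in J}\Vert g(t)\Vert ,\qquad
\omega _{1}(g,\delta )_{J}=\sup_{s,t\in J,\ |s-t|\leq \delta }
\Vert g(s)-g(t)\Vert ,
\end{equation*}
and we omit $J$ when it is the whole domain.
\end{notation}

The next result contains all that we shall use about $A_{n}$, apart from
linearity and the preservation of constants.

\begin{theorem}
\label{t3}
Let $x\in [a,b]$ and $g:[a,b]\rightarrow X$. Suppose that
$\Vert g(t)\Vert \leq P$ when $|t-x|\leq \delta$, and that
$\Vert g(t)\Vert \leq Q$ for all $t$. Then
\begin{equation}
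\Vert A_{n}(g,x)\Vert \leq P+\varepsilon Q.  \label{6}
\end{equation}
\end{theorem}

\begin{proof}
Call an index $k$ in (\ref{4}) \emph{far} if $|nx-k|>n\delta$. Since
$A_{n}(g,x)$ is a convex combination, it suffices to show that the far indices
carry at most a share $\varepsilon$ of the total weight $\sum \Phi (|nx-k|)$.
It is enough to show this within each of the two groups $k\geq nx$ and $k<nx$.

Take a group that contains a far index. Since $x\in [a,b]$, its index nearest
to $nx$ is $\lceil nx\rceil$ or $\lceil nx\rceil -1$. So its distances
$|nx-k|$ form a progression $u,u+1,\dots ,w-1$ with $0\leq u\leq 1$. The far
ones are $v,v+1,\dots ,w-1$, where $v\geq u$ and $v>n\delta$. By (\ref{2}),
their share of the weight of the group is
\begin{equation}
\frac{G(v)-G(w)}{G(u)-G(w)}\leq \frac{G(v)}{G(u)}
\leq \frac{G(n\delta )}{G(1)}\leq 4G(n\delta )\leq \varepsilon .  \label{7}
\end{equation}
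The first inequality holds because $0<G(w)<G(v)\leq G(u)$.
\end{proof}

For example, $g(t)=(t-x)^{j}$ gives
\begin{equation}
\bigl|A_{n}\bigl((\cdot -x)^{j},x\bigr)\bigr|
\leq \delta ^{j}+\varepsilon (b-a)^{j},\qquad j\in \mathbb{N}.  \label{8}
\end{equation}

Two remarks relate this to \cite{A22}.

\begin{remark}
\label{r4}
The results of \cite{A22} assume $n^{1-\beta }>2$, and their constants are
built from
\begin{equation}
C=2\sqrt[2m]{1+4^{m}},\qquad \tau =\frac{1}{4m(n^{1-\beta }-2)^{2m}}.
\label{9}
\end{equation}
For such $n$ we plainly have
\begin{equation}
C>4,\qquad \varepsilon <4\tau <C\tau .  \label{10}
\end{equation}
\end{remark}

\begin{remark}
\label{r5}
Theorem 4 of \cite{A22} asserts that the sum of $\Phi (nx-k)$ over all
$k\in \mathbb{Z}$ with $|nx-k|\geq n^{1-\beta }$ is less than $\tau$. The
integral in its proof accounts for only one of the two tails. For $m=1$,
$x=0$, $n=100$ and $\beta =\frac{1}{2}$, the sum equals
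\begin{equation*}
2G(10)>1-\frac{10}{\sqrt{101}}>\frac{1}{256}=\tau .
\end{equation*}
\end{remark}

\section{Main Results}

We begin with ordinary approximation. By (\ref{10}), Theorems \ref{t6},
\ref{t7} and \ref{t9} contain Theorems 11, 12 and 14 of \cite{A22},
respectively, where our $\beta$ is called $\alpha$.

\begin{theorem}
\label{t6}
If $f\in C([a,b],X)$, then
\begin{equation}
\Vert A_{n}f-f\Vert _{\infty }\leq
\omega _{1}(f,\delta )+2\varepsilon \Vert f\Vert _{\infty }.  \label{11}
\end{equation}
\end{theorem}

\begin{proof}
Apply Theorem \ref{t3} to $g=f-f(x)$.
\end{proof}

The counterpart on the real line reads as follows.

\begin{theorem}
\label{t7}
Let $f:\mathbb{R}\rightarrow X$ be bounded and continuous, and put
$\overline{A_{n}}(f,x)=\sum_{k\in \mathbb{Z}}f(k/n)\Phi (nx-k)$. Then
\begin{equation}
\Vert \overline{A_{n}}f-f\Vert _{\infty }\leq
\omega _{1}(f,\delta )+\frac{\varepsilon }{2}\Vert f\Vert _{\infty }.
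\label{12}
\end{equation}
\end{theorem}

\begin{proof}
Fix $x$ and let $u=\lceil nx\rceil -nx$. By (\ref{2}) and the oddness of
$\varphi$, the weights sum to $G(u)+G(1-u)=1$; in particular the series
converges absolutely. By (\ref{2}) and (\ref{3}), the nodes with
$|k/n-x|>\delta$ have total weight at most $2G(n\delta )\leq \varepsilon /2$,
and those with $|k/n-x|>2\delta$ at most $2G(2n\delta )\leq \varepsilon /4$.

Let $\omega =\omega _{1}(f,\delta )$ and
$c=2\min (\omega ,\Vert f\Vert _{\infty })$, so that
$\omega \leq c\leq 2\Vert f\Vert _{\infty }$. The norm
$\Vert f(t)-f(x)\Vert$ is at most $\omega$ for $|t-x|\leq \delta$, at most $c$
for $|t-x|\leq 2\delta$, and at most $2\Vert f\Vert _{\infty }$ always. Since
$c\leq 2\omega$,
\begin{equation*}
\Vert \overline{A_{n}}(f,x)-f(x)\Vert \leq
\omega +(c-\omega )\frac{\varepsilon }{2}
+(2\Vert f\Vert _{\infty }-c)\frac{\varepsilon }{4}
\leq \omega +\frac{\varepsilon }{2}\Vert f\Vert _{\infty }.\qedhere
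\end{equation*}
\end{proof}

For smooth functions we use the Riemann--Liouville integral. All $X$-valued
integrals are Bochner integrals.

\begin{lemma}
\label{l8}
For $h\in C([0,\ell ],X)$ and $\gamma >0$ let
\begin{equation*}
I^{\gamma }h(r)=\frac{1}{\Gamma (\gamma )}
\int_{0}^{r}(r-s)^{\gamma -1}h(s)\,ds,\qquad 0\leq r\leq \ell .
\end{equation*}
Then $I^{\gamma }h$ is continuous, $I^{\gamma }I^{\eta }h=I^{\gamma +\eta }h$
for $\eta >0$, and
\begin{equation}
\Vert I^{\gamma }h(r)\Vert \leq \frac{r^{\gamma }}{\Gamma (\gamma +1)}
\max_{0\leq s\leq r}\Vert h(s)\Vert .  \label{13}
\end{equation}
\end{lemma}

\begin{proof}
Continuity and (\ref{13}) follow from
\begin{equation*}
I^{\gamma }h(r)=\frac{r^{\gamma }}{\Gamma (\gamma )}
\int_{0}^{1}(1-\theta )^{\gamma -1}h(r\theta )\,d\theta .
\end{equation*}
The composition rule follows from Euler's beta integral
\begin{equation*}
\int_{z}^{r}\frac{(r-s)^{\gamma -1}}{\Gamma (\gamma )}\,
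\frac{(s-z)^{\eta -1}}{\Gamma (\eta )}\,ds
=\frac{(r-z)^{\gamma +\eta -1}}{\Gamma (\gamma +\eta )}
\end{equation*}
and Fubini's theorem, which applies because $h$ is continuous and bounded.
\end{proof}

Let $f\in C^{N}([a,b],X)$ with $N\in \mathbb{N}$, and fix $x\in [a,b]$. To
treat both sides of $x$ at once, we write the points of $[a,b]$ as $x\pm r$
with $0\leq r\leq \ell _{\pm }$, where $\ell _{+}=b-x$ and $\ell _{-}=x-a$.
Put
\begin{equation*}
R(t)=f(t)-\sum_{j=0}^{N-1}\frac{f^{(j)}(x)}{j!}(t-x)^{j},\qquad
h_{\pm }(r)=(\pm 1)^{N}f^{(N)}(x\pm r).
\end{equation*}
The function $r\mapsto R(x\pm r)$ has $N$th derivative $h_{\pm }$, and its
derivatives of orders $0,\dots ,N-1$ vanish at $0$. Integrating $N$ times
gives Taylor's formula in the form
\begin{equation}
R(x\pm r)=I^{N}h_{\pm }(r).  \label{14}
\end{equation}

High order approximation is now immediate.

\begin{theorem}
\label{t9}
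If $f\in C^{N}([a,b],X)$ and $x\in [a,b]$, then
\begin{equation}
\begin{split}
\Vert A_{n}(f,x)-f(x)\Vert \leq {}&
\sum_{j=1}^{N}\frac{\Vert f^{(j)}(x)\Vert }{j!}
\bigl(\delta ^{j}+\varepsilon (b-a)^{j}\bigr) \\
&+\frac{\delta ^{N}\omega _{1}(f^{(N)},\delta )
+2\varepsilon (b-a)^{N}\Vert f^{(N)}\Vert _{\infty }}{N!}.
\end{split}
\label{15}
\end{equation}
The sum drops out if $f^{(j)}(x)=0$ for $j=1,\dots ,N$. Replacing
$\Vert f^{(j)}(x)\Vert$ by $\Vert f^{(j)}\Vert _{\infty }$ gives a bound for
$\Vert A_{n}f-f\Vert _{\infty }$.
\end{theorem}

\begin{proof}
Let $g(t)=R(t)-f^{(N)}(x)(t-x)^{N}/N!$. By (\ref{14}),
$g(x\pm r)=I^{N}(h_{\pm }-h_{\pm }(0))(r)$. So by (\ref{13}),
Theorem \ref{t3} applies with $P=\delta ^{N}\omega _{1}(f^{(N)},\delta )/N!$
and $Q=2(b-a)^{N}\Vert f^{(N)}\Vert _{\infty }/N!$. The polynomial $f-f(x)-g$
is handled by (\ref{8}).
\end{proof}

We turn to fractional orders.

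\begin{definition}
\label{d10}
Let $\alpha >0$, $\alpha \notin \mathbb{N}$, $N=\lceil \alpha \rceil$ and
$f\in C^{N}([a,b],X)$. The left and right Caputo--Bochner derivatives based at
$x\in [a,b]$ are
\begin{equation}
\begin{aligned}
D_{\ast x}^{\alpha }f(t)&=\frac{1}{\Gamma (N-\alpha )}
\int_{x}^{t}(t-z)^{N-\alpha -1}f^{(N)}(z)\,dz, & t&\in [x,b], \\
D_{x-}^{\alpha }f(t)&=\frac{(-1)^{N}}{\Gamma (N-\alpha )}
\int_{t}^{x}(z-t)^{N-\alpha -1}f^{(N)}(z)\,dz, & t&\in [a,x].
\end{aligned}
\label{16}
\end{equation}
We abbreviate their moduli of continuity and their norms by
\begin{align*}
\omega _{+}(x)&=\omega _{1}(D_{\ast x}^{\alpha }f,\delta )_{[x,b]}, &
M_{+}(x)&=\Vert D_{\ast x}^{\alpha }f\Vert _{\infty ,[x,b]}, \\
\omega _{-}(x)&=\omega _{1}(D_{x-}^{\alpha }f,\delta )_{[a,x]}, &
M_{-}(x)&=\Vert D_{x-}^{\alpha }f\Vert _{\infty ,[a,x]}.
\end{align*}
\end{definition}

Here is the main theorem, in a sharpened form.

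\begin{theorem}
\label{t11}
Let $\alpha >0$, $\alpha \notin \mathbb{N}$, $N=\lceil \alpha \rceil$,
$f\in C^{N}([a,b],X)$ and $x\in [a,b]$. With $\delta ,\varepsilon$ as in
(\ref{5}), put
\begin{align*}
P(x)&=\frac{\delta ^{\alpha }\max \{\omega _{-}(x),\omega _{+}(x)\}}
{\Gamma (\alpha +1)}, \\
Q(x)&=\frac{\max \{M_{-}(x)(x-a)^{\alpha },\,M_{+}(x)(b-x)^{\alpha }\}}
{\Gamma (\alpha +1)}.
\end{align*}
Then
\begin{equation}
\Bigl\Vert A_{n}(f,x)-\sum_{j=1}^{N-1}\frac{f^{(j)}(x)}{j!}
A_{n}\bigl((\cdot -x)^{j},x\bigr)-f(x)\Bigr\Vert
\leq P(x)+\varepsilon Q(x)  \label{17}
\end{equation}
and
\begin{equation}
\Vert A_{n}(f,x)-f(x)\Vert \leq \sum_{j=1}^{N-1}
\frac{\Vert f^{(j)}(x)\Vert }{j!}\bigl(\delta ^{j}+\varepsilon (b-a)^{j}\bigr)
+P(x)+\varepsilon Q(x),  \label{18}
\end{equation}
the sums being empty for $N=1$. Both right hand sides tend to $0$ uniformly in
$x$ as $n\rightarrow \infty$.
\end{theorem}

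\begin{proof}
Let $d_{\pm }=I^{N-\alpha }h_{\pm }$. The substitution $z=x\pm s$ in
(\ref{16}) shows that
\begin{equation*}
d_{+}(r)=D_{\ast x}^{\alpha }f(x+r),\qquad d_{-}(r)=D_{x-}^{\alpha }f(x-r).
\end{equation*}
By (\ref{14}) and Lemma \ref{l8},
\begin{equation*}
\Vert R(x\pm r)\Vert =\Vert I^{\alpha }d_{\pm }(r)\Vert
\leq \frac{r^{\alpha }}{\Gamma (\alpha +1)}
\max_{0\leq s\leq r}\Vert d_{\pm }(s)\Vert .
\end{equation*}
The maximum is always at most $M_{\pm }(x)$. Since $d_{\pm }(0)=0$, it is at
most $\omega _{\pm }(x)$ when $r\leq \delta$. Hence Theorem \ref{t3} gives
$\Vert A_{n}(R,x)\Vert \leq P(x)+\varepsilon Q(x)$, which is (\ref{17}).
Together with (\ref{8}) it gives (\ref{18}).

Finally, (\ref{13}) applied to $d_{\pm }=I^{N-\alpha }h_{\pm }$ yields
\begin{equation*}
\omega _{\pm }(x)\leq 2M_{\pm }(x)\leq
\frac{2(b-a)^{N-\alpha }\Vert f^{(N)}\Vert _{\infty }}{\Gamma (N-\alpha +1)}.
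\end{equation*}
This bound depends on neither $x$ nor $n$, while
$\delta ,\varepsilon \rightarrow 0$.
\end{proof}

Enlarging the constants gives the original statement.

\begin{corollary}[Theorem 30 of \cite{A22}]
\label{c12}
In the setting of Theorem \ref{t11}, let $n^{1-\beta }>2$, let $C,\tau$ be as
in (\ref{9}), and put
\begin{equation*}
F_{n}(x)=\frac{1}{\Gamma (\alpha +1)}
\Bigl\{\frac{\omega _{-}(x)+\omega _{+}(x)}{n^{\alpha \beta }}
+\tau \bigl(M_{-}(x)(x-a)^{\alpha }+M_{+}(x)(b-x)^{\alpha }\bigr)\Bigr\}.
\end{equation*}
Then the following hold.

i) The left hand side of (\ref{17}) is at most $CF_{n}(x)$.

ii) If $f^{(j)}(x)=0$ for $j=1,\dots ,N-1$, then
$\Vert A_{n}(f,x)-f(x)\Vert \leq CF_{n}(x)$.

iii) For every $x\in [a,b]$,
\begin{equation*}
\Vert A_{n}(f,x)-f(x)\Vert \leq C\Bigl\{\sum_{j=1}^{N-1}
\frac{\Vert f^{(j)}(x)\Vert }{j!}
\Bigl(\frac{1}{n^{\beta j}}+\tau (b-a)^{j}\Bigr)+F_{n}(x)\Bigr\}.
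\end{equation*}

iv) With suprema over $[a,b]$, all of which are finite,
\begin{align*}
\Vert A_{n}f-f\Vert _{\infty }\leq C\Bigl\{&\sum_{j=1}^{N-1}
\frac{\Vert f^{(j)}\Vert _{\infty }}{j!}
\Bigl(\frac{1}{n^{\beta j}}+\tau (b-a)^{j}\Bigr)
+\frac{\sup \omega _{-}+\sup \omega _{+}}
{\Gamma (\alpha +1)\,n^{\alpha \beta }} \\
&+\frac{\tau (b-a)^{\alpha }(\sup M_{-}+\sup M_{+})}{\Gamma (\alpha +1)}
\Bigr\}.
\end{align*}
In particular $A_{n}f\rightarrow f$ pointwise and uniformly.
\end{corollary}

\begin{proof}
In (\ref{17}) and (\ref{18}), bound each maximum by the sum and use $1<C$ and
$\varepsilon <C\tau$. This gives i) and iii). Part ii) is a special case of
i), and iv) follows from iii) by taking suprema.
\end{proof}

Theorem 31 and Corollary 32 of \cite{A22} are the cases $N=1$ and
$\alpha =\frac{1}{2}$. We close with a comment on the scope of the argument.

\begin{remark}
\label{r13}
Beyond the fact that $\varphi$ is odd and increases strictly to $1$, the
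formula for $\varphi$ was used only in the last inequality of (\ref{3}). So
Theorems \ref{t3}, \ref{t6}, \ref{t9} and \ref{t11} hold, with the same
proofs, for every odd, strictly increasing $\varphi$ with
$\varphi (+\infty )=1$, provided we take
\begin{equation*}
\varepsilon =2\bigl(1-\varphi (n^{1-\beta }-1)\bigr).
\end{equation*}
No smoothness, concavity or rate of decay is required of the sigmoid.
\end{remark}

\end{document}
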